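# A short proof of improved prediction for a multivariate normal distribution with unknown mean and variance

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider prediction under the Kullback–Leibler loss from $n\ge2$ observations of $N_d(\mu,\sigma^2I_d)$, with $\mu$ and $\sigma$ unknown. Kato (2009) proved that, for $d\ge3$, the Bayesian predictive density for the prior $\|\mu\|^{-(d-2)}\sigma^{-1}$ has strictly smaller risk than the best invariant predictive density at every parameter value. We give a short, self-contained proof of this theorem. We update the sample mean and the residual sum of squares one at a time, and each update takes one application of Jensen's inequality. The star and dispersive orderings of the original proof are not needed.

**Keywords** Bayes factor · Bayesian prediction · Jensen's inequality · Kullback–Leibler divergence · Right invariant prior · Shrinkage prior

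## 1 Introduction

Suppose that $X_1,\dots,X_n$ and $Y$ are independent $N_d(\mu,\sigma^2I_d)$ vectors, where $n\ge2$ and neither $\mu\in\mathbb R^d$ nor $\sigma>0$ is known. We observe $X_{(n)}=(X_1,\dots,X_n)$ and report a density $\hat p(y|x_{(n)})$ for $Y$. Its Kullback–Leibler risk is

$$
R\{(\mu,\sigma),\hat p\}=E_{\mu,\sigma}\left\{\log\frac{p(Y|\mu,\sigma)}{\hat p(Y|X_{(n)})}\right\},
$$

where $p(\cdot|\mu,\sigma)$ denotes a density under the model. Write $X_{n+1}=Y$. A prior $\pi$ gives the Bayesian predictive density

$$
\hat p_\pi(y|x_{(n)})=\frac{M_\pi(x_{(n+1)})}{M_\pi(x_{(n)})},\qquad
M_\pi(x_{(l)})=\iint p(x_{(l)}|\mu,\sigma)\pi(\mu,\sigma)\,\mathrm d\mu\,\mathrm d\sigma. \tag{1}
$$

The benchmark is the density $\hat p_R$ obtained from the right invariant prior $\pi_R(\mu,\sigma)=\sigma^{-1}$. It is best invariant and minimax (Liang and Barron 2004).

For known $\sigma$ and $d\ge3$, Komaki (2001) improved on the corresponding benchmark by using the harmonic prior $\|\mu\|^{-(d-2)}$. George et al. (2006) extended this to superharmonic priors. For unknown $\sigma$ and $d\geq3$, Kato (2009) proved that $\hat p_R$ is dominated by the density $\hat p_{LT}$ obtained from

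$$
\pi_{LT}(\mu,\sigma)=\|\mu\|^{-(d-2)}\sigma^{-1},
$$

a prior that he traces to Lin and Tsai (1973).

Kato's proof uses a lemma of Komaki (2001) and monotonicity in a noncentrality parameter. It then applies a Poisson expansion and a quantile transformation to reduce the problem to a star ordering of beta distributions. That ordering is converted to a dispersive ordering and verified by a sign-change theorem of Shaked (1982).

Later work builds on this argument. Boisbunon and Maruyama (2014) treat a larger class of priors for $d\ge3$ by reduction to Kato's key inequality. Fourdrinier et al. (2018) use his theorem to cover scale mixtures of normal distributions. Hamura and Kubokawa (2020) use his star ordering lemma to predict a chi-squared variable. We know of no earlier proof of the theorem that avoids this lemma.

In this paper we prove Kato's theorem, for all $n\ge2$ and $d\ge3$, by a more direct route. The risk difference is the expected increase of a log Bayes factor when $Y$ joins the sample. We insert one intermediate quantity, which uses the new sample mean and the old residual sum of squares. The first half of the increase is positive because Gaussian smoothing lowers $\|x\|^{-(d-2)}$. The second half is nonnegative because a test gains power from additional error degrees of freedom. Both facts are proved below, using only Jensen's inequality and elementary properties of normal and chi-squared variables.

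The ingredients have precedents. Bayes factor representations appear in George et al. (2006) and Boisbunon and Maruyama (2014), and formula (4) below is equivalent to one in Kato (2009, Sect. 3.2). The smoothing step adapts the known-variance argument; see Komaki (2001), George et al. (2006) and Matsuda and Komaki (2015). The power comparison is a form of the Neyman–Pearson argument, and its counterpart for the usual $F$-test is classical (Ghosh 1973; Das Gupta and Perlman 1974). Our contribution is the choice of the intermediate quantity and the observation that this power comparison can replace the star ordering.

Section 2 derives the Bayes factor and states the dominance result as Theorem 2. Section 3.1 gives the power comparison, and Sect. 3.2 proves the theorem. The extension to several future vectors, which Kato also states, follows at once.

## 2 Main results

Throughout, $d\ge3$. For $l\ge2$, put

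$$
\bar x_l=\frac1l\sum_{j=1}^lx_j,\qquad s_l=\sum_{j=1}^l\|x_j-\bar x_l\|^2,
$$

with capital letters for the corresponding random variables. We ignore the null set on which some $\bar x_l$ or $s_l$ vanishes. The symbol $V_k$ denotes a $\chi^2_k$ variable, independent of the other variables in the same expression.

### 2.1 The right invariant prior

Since

$$
p(x_{(l)}|\mu,\sigma)\pi_R(\mu,\sigma)\propto\sigma^{-ld-1}\exp\left\{-\frac{s_l+l\|\mu-\bar x_l\|^2}{2\sigma^2}\right\},
$$

the posterior distribution under $\pi_R$ given $x_{(l)}$ is

$$
\mu\,|\,\sigma\sim N_d\left(\bar x_l,\frac{\sigma^2}{l}I_d\right),\qquad \frac{s_l}{\sigma^2}\sim\chi^2_{(l-1)d}. \tag{2}
$$

Moreover, $M_R(x_{(l)})\propto s_l^{-(l-1)d/2}$. By (1), $\log\hat p_R$ is an affine function of $\log s_n$ and $\log s_{n+1}$. It is therefore integrable, and $\hat p_R$ has finite risk.

### 2.2 The shrinkage prior

For $x\ne0$, define $h_0(x)=\|x\|^{-(d-2)}$ and

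$$
h_v(x)=\|x\|^{-(d-2)}P\left(V_{d-2}\le\|x\|^2/v\right),\qquad v>0.
$$

Clearly $h_v(x)$ is strictly decreasing in $v$. The following identity is standard.

**Lemma 1** *If $D\sim N_d(0,wI_d)$ with $w>0$, then $E\,h_v(x+D)=h_{v+w}(x)$ for all $v\ge0$ and $x\neq0$.*

*Proof* Let $\phi_t$ be the $N_d(0,tI_d)$ density. The substitution $a=\|x\|^2/t$ gives

$$
\int_v^\infty\phi_t(x)\,\mathrm dt=\frac{\|x\|^{-(d-2)}}{(2\pi)^{d/2}}\int_0^{\|x\|^2/v}a^{d/2-2}\mathrm e^{-a/2}\,\mathrm da=c_d\,h_v(x),
$$

where $c_d>0$ depends only on $d$ and the upper limit is $\infty$ when $v=0$. Convolve with $\phi_w$ and use $\phi_t*\phi_w=\phi_{t+w}$. □

Let $G_k$ be the distribution function of the ratio of independent $\chi^2_{d-2}$ and $\chi^2_k$ variables. For $x\neq0$ and $u>0$, set

$$
b_k(x,u)=E\,h_{u/V_k}(x)=\|x\|^{-(d-2)}G_k\left(\|x\|^2/u\right). \tag{3}
$$

**Theorem 1** *For $l\ge2$ and $d\geq3$, the Bayes factor $B_l=M_{LT}(x_{(l)})/M_R(x_{(l)})$ is*

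$$
B_l=b_{(l-1)d}(\bar x_l,s_l/l). \tag{4}
$$

*In particular, $0<B_l<\infty$, and $\hat p_{LT}/\hat p_R=B_{n+1}/B_n$ for $n\ge2$.*

*Proof* Since $\pi_{LT}=h_0\pi_R$, the factor $B_l$ is the mean of $h_0(\mu)$ under the posterior (2). By Lemma 1, its conditional mean given $\sigma$ is $h_{\sigma^2/l}(\bar x_l)$. Averaging over $\sigma^2=s_l/V_{(l-1)d}$ gives (4). The last assertion follows from (1). □

We can now state the result to be proved.

**Theorem 2** (Kato 2009, Theorem 3) *Let $n\ge2$ and $d\ge3$. Then*

$$
R\{(\mu,\sigma),\hat p_{LT}\}<R\{(\mu,\sigma),\hat p_R\}
$$

*for every $\mu\in\mathbb R^d$ and $\sigma>0$. Consequently $\hat p_R$ is inadmissible.*

## 3 Proof of Theorem 2

### 3.1 The effect of additional degrees of freedom

**Lemma 2** *Let $T$ be noncentral $\chi^2_d$ with any noncentrality parameter $\lambda\ge0$. Let $V\sim\chi^2_k$ and $V'\sim\chi^2_r$ with $k,r\ge1$, and suppose that $T,V,V'$ are independent. Then*

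$$
-1\le E\log G_k\left(\frac TV\right)\le E\log G_{k+r}\left(\frac T{V+V'}\right)\le0.
$$

*Proof* For each $k$, let $\Psi_k$ be the distribution function of $G_k(T/V_k)$. We first check that $\Psi_k$ is convex on $[0,1]$.

The ratio of independent $\chi^2_q$ and $\chi^2_k$ variables has density proportional to $t^{q/2-1}(1+t)^{-(q+k)/2}$. Also, $T$ is a Poisson mixture of $\chi^2_{d+2j}$ variables, $j\ge0$. Hence the density of $T/V_k$ divided by $G_k'$ has the form

$$
\ell(t)=\sum_{j\ge0}a_j\left(\frac t{1+t}\right)^{j+1},\qquad a_j\ge0,
$$

which is increasing. The density of $\Psi_k$ is $\ell\circ G_k^{-1}$, so $\Psi_k$ is convex. In particular, $\Psi_k(p)\le p$.

Next, $C=V/(V+V')$ is independent of $(T,V+V')$. Conditioning on $C$ gives, for $t>0$,

$$
\Psi_k\{G_k(t)\}=P\left(\frac TV\le t\right)=P\left(\frac T{V+V'}\le tC\right)=E\,\Psi_{k+r}\{G_{k+r}(tC)\}.
$$

The same conditioning, with a $\chi^2_{d-2}$ variable in place of $T$, gives $G_k(t)=E\,G_{k+r}(tC)$. By Jensen's inequality, $\Psi_k\{G_k(t)\}\ge\Psi_{k+r}\{G_k(t)\}$. As $G_k(t)$ ranges over $(0,1)$, we have

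$$
\Psi_{k+r}(p)\le\Psi_k(p)\le p,\qquad 0<p<1. \tag{5}
$$

The lemma follows from (5), because $E\log U=-\int_0^1P(U\le p)\,\mathrm dp/p$ for any random variable $U$ in $(0,1]$. □

The first inequality in (5) is the power comparison mentioned in Sect. 1. Consider testing the hypothesis $T\sim\chi^2_{d-2}$ at level $\alpha$ by rejecting for large $T/V$. The power against noncentral $\chi^2_d$ is $1-\Psi_k(1-\alpha)$, and it cannot fall when $V'$ is added to the denominator.

### 3.2 Proof of Theorem 2

Fix $(\mu,\sigma)$, and put $k=(n-1)d$, $w=\sigma^2/\{n(n+1)\}$ and

$$
D=\bar X_n-\bar X_{n+1}=\frac{\bar X_n-Y}{n+1}\sim N_d(0,wI_d).
$$

The vectors $D$ and $\bar X_{n+1}$ are jointly normal and uncorrelated. Both are functions of $(\bar X_n,Y)$, which is independent of $S_n$. Thus $\bar X_{n+1}$, $S_n$ and $D$ are independent, and $S_{n+1}=S_n+n(n+1)\|D\|^2$.

We place an intermediate quantity $\tilde B$ between the two Bayes factors:

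$$
B_n=b_k\left(\bar X_{n+1}+D,\frac{S_n}n\right),\qquad
\tilde B=b_k\left(\bar X_{n+1},\frac{S_n}{n+1}\right),\qquad
B_{n+1}=b_{k+d}\left(\bar X_{n+1},\frac{S_{n+1}}{n+1}\right).
$$

All three have integrable logarithms, by (3), Lemma 2 and the integrability of $\log\|\bar X_l\|$. By Theorem 1,

$$
R\{(\mu,\sigma),\hat p_R\}-R\{(\mu,\sigma),\hat p_{LT}\}=E\log\frac{\tilde B}{B_n}+E\log\frac{B_{n+1}}{\tilde B}. \tag{6}
$$

*Updating the mean.* Lemma 1 and the strict monotonicity of $h_v$ in $v$ give

$$
E(B_n\,|\,\bar X_{n+1}=x,S_n=s)=E\,h_{w+s/(nV_k)}(x)<E\,h_{s/\{(n+1)V_k\}}(x)=b_k\left(x,\frac s{n+1}\right).
$$

Hence $E(B_n/\tilde B)<1$. By Jensen's inequality, the first term of (6) is at least $-\log E(B_n/\tilde B)>0$.

*Updating the residual sum of squares.* The variables

$$
T=\frac{(n+1)\|\bar X_{n+1}\|^2}{\sigma^2},\qquad V=\frac{S_n}{\sigma^2},\qquad V'=\frac{\|D\|^2}{w}
$$

satisfy the assumptions of Lemma 2 with $r=d$, and $V+V'=S_{n+1}/\sigma^2$. By (3),

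$$
\frac{B_{n+1}}{\tilde B}=\frac{G_{k+d}\{T/(V+V')\}}{G_k(T/V)}.
$$

Lemma 2 shows that the second term of (6) is nonnegative. The risk difference is therefore strictly positive. □

**Corollary 1** *For $n\ge2$ and $d\ge3$, the strict inequality of Theorem 2 also holds for the joint prediction of any number $m\ge1$ of independent future $N_d(\mu,\sigma^2I_d)$ vectors.*

*Proof* Replace $n+1$ by $n+m$ in (1). The risk of $\hat p_R$ is again finite, and the risk difference is

$$
E\log\frac{B_{n+m}}{B_n}=\sum_{l=n}^{n+m-1}E\log\frac{B_{l+1}}{B_l}.
$$

Each term is positive by Theorem 2 with sample size $l$. □

## References

Boisbunon, A., Maruyama, Y. (2014). Inadmissibility of the best equivariant predictive density in the unknown variance case. *Biometrika*, *101*, 733–740.

Das Gupta, S., Perlman, M. D. (1974). Power of the noncentral $F$-test: effect of additional variates on Hotelling's $T^2$-test. *Journal of the American Statistical Association*, *69*, 174–180.

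Fourdrinier, D., Marchand, É., Strawderman, W. E. (2018). On efficient prediction and predictive density estimation for spherically symmetric models. arXiv:1807.04711.

George, E. I., Liang, F., Xu, X. (2006). Improved minimax predictive densities under Kullback–Leibler loss. *Annals of Statistics*, *34*, 78–91.

Ghosh, B. K. (1973). Some monotonicity theorems for $\chi^2$, $F$ and $t$ distributions with applications. *Journal of the Royal Statistical Society, Series B*, *35*, 480–492.

Hamura, Y., Kubokawa, T. (2020). Bayesian predictive density estimation for a chi-squared model using information from a normal observation with unknown mean and variance. arXiv:2006.07052.

Kato, K. (2009). Improved prediction for a multivariate normal distribution with unknown mean and variance. *Annals of the Institute of Statistical Mathematics*, *61*, 531–542.

Komaki, F. (2001). A shrinkage predictive distribution for multivariate normal observables. *Biometrika*, *88*, 859–864.

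Liang, F., Barron, A. (2004). Exact minimax strategies for predictive density estimation, data compression, and model selection. *IEEE Transactions on Information Theory*, *50*, 2708–2726.

Lin, P. E., Tsai, H. L. (1973). Generalized Bayes minimax estimators of the multivariate normal mean with unknown covariance matrix. *Annals of Statistics*, *1*, 142–145.

Matsuda, T., Komaki, F. (2015). Singular value shrinkage priors for Bayesian prediction. *Biometrika*, *102*, 843–854.

Shaked, M. (1982). Dispersive ordering of distributions. *Journal of Applied Probability*, *19*, 310–320.
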